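# Exponential sums: A short proof of the nested sum-decomposition behind DE-HNN

Claude

*Autonomous unpublished manuscript*

## Abstract

DE-HNN is a neural model that predicts properties of a chip from its netlist, viewed as a directed hypergraph. Its design rests on a theorem of Luo et al. (2024): every continuous, nested-permutation invariant update of a net is a continuous function of two nested sums. The original proof imports a multiset encoder of dimension $2dN$ from an earlier paper. Other known encoders of comparable dimension rest on semialgebraic or subanalytic geometry. We give a proof of about one page that includes the construction of the encoder and uses only calculus and the Tietze extension theorem. It attains the latent dimensions of the original proof and does not need the feature domain to be connected.

## 1 Introduction

Before a chip is laid out, it is described by a netlist, in which each net carries a signal from one driver cell to several sink cells. Producing the layout is slow, so one would like to predict its properties from the netlist alone. The DE-HNN model of Luo et al. (2024) does this by alternating two steps. Each cell sums messages from its nets, and each net then combines the feature of its driver with a sum of messages from its sinks.

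The main theorem of that paper (Theorem 1 there) says that these sums lose nothing. Its proof starts from an encoder of Tabaghi and Wang (2023) for multisets of exactly $N$ points of $\mathbb R^d$. It shows that the encoder is a homeomorphism onto its image, pads smaller multisets with a dummy point, proves a second homeomorphism statement, and inverts the two levels of nesting in turn. The main difficulty, which is to make a sum of only $2dN$ coordinates injective, is left to the cited paper.

**Our work.** We prove the theorem from scratch. Its printed statement leaves the two latent dimensions unspecified, but its proof gives $d'=2dN_v$ and $d''=2d'N_\sigma$, where $N_v$ bounds the number of nets at a node and $N_\sigma$ bounds the number of sinks of a net. We treat these values as part of the theorem.

- We encode $x\in\mathbb R^d$ by sampling the function $t\mapsto\exp(x_1t+\dots+x_dt^d)$. Injectivity then becomes a question about zeros of a function of one variable, which the implicit function theorem settles (Proposition 1). All multiset sizes up to $N$ are covered at once.
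- One normalization, moving a dominant point to the origin, does two jobs. It shows that this function is not identically zero, and it removes $d$ unknowns. As a result $(2N-1)d+1\le 2dN$ coordinates suffice.
- We obtain the decoder from one compactness argument on ordered inputs. No padding, metric on multisets, or continuous inverse is needed.

**Related work on sum-decompositions.** The plan of finding an injective sum and then decoding it comes from Zaheer et al. (2017) and Wagstaff et al. (2019), and our compactness argument is the standard one. Known approaches differ in how they obtain injectivity.

| Encoder | Dimension | Main tools |
|---|---|---|
| Power sums (e.g., Maron et al., 2019) | $\binom{N+d}{d}$ | multisymmetric polynomials |
| Tabaghi and Wang (2023) | $2dN$ | identifiable multisets, a density argument |
| Dym and Gortler (2025) | $2dN+1$ | dimension theory of semialgebraic sets |
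| Amir et al. (2023) | $2dN+1$ | subanalytic sets, universal approximation |
| This paper | $(2N-1)d+1$ | implicit function theorem |

In the second row, the recovery theorem is stated for *identifiable* multisets, whose distinct points are told apart by a fixed scalar function. Luo et al. need injectivity on all multisets, and Proposition 1 proves this directly. Syed et al. (2026) list $2dN+1$ as the best known upper bound for general $d$ and prove a lower bound of $d(N-1)$.

The closest earlier result is that of Amir et al., whose encoders include exponentials with generic weights. Their finite witness theorem, like the earlier theorem of Sontag (2002), says that generic samples of an analytic family suffice once they outnumber the unknowns. The last step of our Proposition 1 is a special case of that principle, which we prove in a few lines. For this we borrow a classical device, used for instance by Mityagin (2015) on a single analytic function: differentiate until a zero becomes simple, then apply the implicit function theorem. A similar saving of about $d$ coordinates is known for sorting-based embeddings, which are not sums (Dym et al., 2025).

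## 2 Modeling the neighborhood of a net as a nested multiset

**Directed hypergraphs.** A net $\sigma=(\mathsf v_\sigma,\mathsf S_\sigma)$ has a driver node $\mathsf v_\sigma$ and a set of sinks $\mathsf S_\sigma$. We write $\mathcal I(v)$ for the set of nets containing the node $v$. Fix positive integers $N_v$ and $N_\sigma$ that bound all $|\mathcal I(v)|$ and all $|\mathsf S_\sigma|$, respectively.

Each net carries a feature $\mu_\sigma$ in a compact set $\mathcal B\subset\mathbb R^d$, so a node $v$ sees the multiset $X_v=\{\!\{\mu_{\sigma'}\}\!\}_{\sigma'\in\mathcal I(v)}$. An update of $\sigma$ is a function of $X_{\mathsf v_\sigma}$ and of the multiset of multisets $\{\!\{X_v\}\!\}_{v\in\mathsf S_\sigma}$.

**Nested-permutation invariant functions.** We write the input of an update in any order as
$$A=(X_0;X_1,\dots,X_k),\qquad 0\le k\le N_\sigma,$$
where each $X_j$ is a list of at most $N_v$ points of $\mathcal B$ and $X_0$ belongs to the driver. Let $K$ be the space of all such inputs. It is a finite disjoint union of powers of $\mathcal B$, one for each choice of $k$ and of the list lengths. Hence $K$ is compact.

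A function $\mathcal F:K\to\mathbb R^d$ is *nested-permutation invariant* if it is unchanged by reordering any one list and by permuting $X_1,\dots,X_k$. Luo et al. define continuity through the matching distance on multisets. That implies continuity on $K$, because entrywise convergence of lists implies convergence in matching distance.

## 3 An exponential encoder for directed hypergraphs

### 3.1 The encoder

For $x\in\mathbb R^d$ and sample points $s=(s_1,\dots,s_m)\in\mathbb R^m$, put
$$p_x(t)=x_1t+x_2t^2+\dots+x_dt^d,\qquad \phi_s(x)=\big(e^{p_x(s_1)},\dots,e^{p_x(s_m)}\big).\tag{1}$$
Thus $\phi_s$ is a linear layer followed by the exponential. We use two properties of these polynomials: $p_{x-u}=p_x-p_u$, and $p_x$ is nonconstant whenever $x\ne0$.

### 3.2 Theoretical analysis of the encoder

**Theorem 1 (Simplified).** *For every continuous, nested-permutation invariant $\mathcal F$ there are continuous maps $\phi_1,\phi_2,\rho$ such that, for all nets $\sigma$ and all features in $\mathcal B$,*
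$$\mathcal F\big(X_{\mathsf v_\sigma},\{\!\{X_v\}\!\}_{v\in\mathsf S_\sigma}\big)=\rho\Big(\sum_{\sigma'\in\mathcal I(\mathsf v_\sigma)}\phi_1(\mu_{\sigma'}),\ \sum_{v\in\mathsf S_\sigma}\phi_2\Big(\sum_{\sigma'\in\mathcal I(v)}\phi_1(\mu_{\sigma'})\Big)\Big).$$

The right-hand side is one node update of DE-HNN followed by one net update, with its three perceptrons replaced by continuous maps. Both $\phi_1$ and $\phi_2$ can be taken of the form (1). The Supplement gives the statement with dimensions and the complete proof.

The idea is as follows. If two different multisets have the same sum under $\phi_s$, then all $m$ sample points are zeros of one nonzero analytic function that depends on fewer than $m$ parameters. Each zero is a simple zero of some derivative, so it is locally a smooth function of those parameters. The bad vectors $s$ therefore fill no volume.

## 4 Conclusion

The representation theorem for DE-HNN, with its original latent dimensions, follows from one use of the implicit function theorem and one compactness argument. The same encoders serve every target function and every compact feature domain. Their sample points may be drawn from any density, but we do not exhibit a particular choice. Like the original theorem, our result gives no quantitative modulus of continuity for the decoder.

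# Supplement

## A More Background

We use three textbook facts.

**Implicit function theorem.** Let $G:\mathbb R^D\times\mathbb R^m\to\mathbb R^m$ be $C^1$. Near any zero $(z,s)$ at which $\partial G/\partial s$ is invertible, the zero set of $G$ is the graph of a $C^1$ map from an open subset of $\mathbb R^D$ to $\mathbb R^m$.

**Null images.** If $D<m$, the image of such a map has Lebesgue measure zero. Indeed, its domain is a countable union of closed cubes, on each of which it is Lipschitz. Cutting one cube into $n^D$ equal subcubes covers its image by balls of total volume $O(n^{D-m})$.

**Tietze extension theorem.** A continuous map from a closed subset of a Euclidean space to $\mathbb R^d$ extends continuously to the whole space.

## B Theoretical Analysis

### B.1 Preliminaries

**Proposition 1.** *Let $d,N\ge1$ and $m>(2N-1)d$. For almost every $s\in\mathbb R^m$, the map $X\mapsto\sum_{x\in X}\phi_s(x)$ is injective on multisets of at most $N$ points of $\mathbb R^d$.*

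*Proof.* Suppose that $s$ is *bad*, meaning that two different multisets $X,Y$ of size at most $N$ have the same sum. Cancel common elements, so that $X$ and $Y$ are disjoint. They are still different and all terms are positive, so neither is empty.

Choose $u\in X\cup Y$ whose polynomial $p_u(t)$ is the largest for all large $t$. By symmetry, assume $u\in X$. Subtracting $u$ from every point multiplies the $i$-th coordinate of both sums by $e^{-p_u(s_i)}$, so we may assume $u=0$. For each nonzero $x\in X\cup Y$, the polynomial $p_x$ is now nonconstant and eventually negative. Hence $p_x(t)\to-\infty$ as $t\to+\infty$.

List the points of $X$ and then those of $Y$, omitting one copy of $0$, as a vector $z\in\mathbb R^D$. Here $D=(|X|+|Y|-1)d<m$. Put
$$f(z,t)=\sum_{x\in X}e^{p_x(t)}-\sum_{y\in Y}e^{p_y(t)}.$$
For fixed sizes $|X|$ and $|Y|$, this formula defines a smooth function on all of $\mathbb R^D\times\mathbb R$, with the omitted point contributing the constant $1$.

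At our particular $z$, the function $f(z,\cdot)$ is analytic and vanishes at every $s_i$. As $t\to+\infty$ it tends to the multiplicity of $0$ in $X$, so it is not identically zero. Its zeros therefore have finite order, and there are integers $r_i\ge0$ with
$$\partial_t^{\,r_i}f(z,s_i)=0,\qquad \partial_t^{\,r_i+1}f(z,s_i)\neq0\qquad(i=1,\dots,m).\tag{2}$$

Now fix the integers $|X|,|Y|,r_1,\dots,r_m$, and let $M$ be the set of all $(z,s)\in\mathbb R^D\times\mathbb R^m$ satisfying (2). On $M$, the Jacobian of the $m$ equations with respect to $s$ is diagonal with nonzero diagonal entries. By the implicit function theorem, $M$ is locally the graph of a $C^1$ map $s=h(z)$. Since Euclidean space has a countable base, countably many such graphs cover $M$. As $D<m$, the projection of $M$ to $\mathbb R^m$ has measure zero.

There are countably many choices of the integers, and every bad $s$ lies in one of the resulting projections. $\square$

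**Remark 1.** If the values of the latent dimensions do not matter, as in the printed statement of Luo et al., the following lines can replace Proposition 1. Let $\phi(x)$ list all monomials of degree at most $2N$, including $1$. Suppose $X$ and $Y$ have the same sum, and cancel common elements. Then $|X|=|Y|$, and the polynomial $q(x)=\prod_{y\in Y}\|x-y\|^2$ satisfies $\sum_{x\in X}q(x)=\sum_{y\in Y}q(y)=0$. Since $q>0$ on $X$, both multisets are empty. This is the classical argument for the neighborliness of the moment curve (Gale, 1963). It uses $\binom{2N+d}{d}$ coordinates.

### B.2 Proof of Theorem 1

**Theorem 1 (Detailed).** *Let $d'=2dN_v$ and $d''=2d'N_\sigma$, or more generally let $d'>(2N_v-1)d$ and $d''>(2N_\sigma-1)d'$. There are smooth maps $\phi_1:\mathbb R^d\to\mathbb R^{d'}$ and $\phi_2:\mathbb R^{d'}\to\mathbb R^{d''}$ with the following property. For every compact $\mathcal B\subset\mathbb R^d$ and every continuous, nested-permutation invariant $\mathcal F:K\to\mathbb R^d$, there is a continuous $\rho:\mathbb R^{d'}\times\mathbb R^{d''}\to\mathbb R^d$ such that, on all of $K$,*
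$$\mathcal F(X_0;X_1,\dots,X_k)=\rho\Big(\sum_{x\in X_0}\phi_1(x),\ \sum_{j=1}^k\phi_2\Big(\sum_{x\in X_j}\phi_1(x)\Big)\Big).$$

*Proof.* Obtain $\phi_1$ from Proposition 1 with parameters $(d,N_v,d')$, and $\phi_2$ with parameters $(d',N_\sigma,d'')$. Write $\Phi(X)=\sum_{x\in X}\phi_1(x)$, and define a continuous map on $K$ by
$$E(A)=\Big(\Phi(X_0),\ \sum_{j=1}^k\phi_2(\Phi(X_j))\Big).$$
By the choice of $\phi_2$, the second component determines the multiset $\{\!\{\Phi(X_1),\dots,\Phi(X_k)\}\!\}$. By the choice of $\phi_1$, each $\Phi(X_j)$, including $\Phi(X_0)$, determines $X_j$ up to order. So $E(A)$ determines $A$ up to nested permutations, and hence determines $\mathcal F(A)$. In other words, $\mathcal F=\rho\circ E$ for some map $\rho:E(K)\to\mathbb R^d$.

If $C\subset\mathbb R^d$ is closed, then $\rho^{-1}(C)=E(\mathcal F^{-1}(C))$ is a continuous image of a compact set, and so is closed. Thus $\rho$ is continuous on the compact set $E(K)$. By the Tietze theorem it extends continuously to $\mathbb R^{d'}\times\mathbb R^{d''}$. $\square$

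Taking $X_0=X_{\mathsf v_\sigma}$, and letting $X_1,\dots,X_k$ be the multisets $X_v$ for $v\in\mathsf S_\sigma$, gives the form stated in Section 3.2.
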